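# Learning Multi Tier-Based Strictly k-Local Languages in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi tier-based strictly local (MTSL) grammars enforce several long-distance dependencies at once. The existing learner for unrestricted MTSL, MTSL-BUFIA (Swanson, 2025), handles constraints of width 2 and takes exponential time. This paper gives a deterministic polynomial-time learner for every fixed width $k$, over strings and trees, with no restriction on the tiers. It reads positive data, returns an ordinary MTSL grammar, and uses only polynomially many examples beyond those that every learner needs. The guarantee excludes only small finite languages defined with an end marker, for which the task is impossible in general. I also show that the positive data needed by every learner can be exponential, contrary to the bound claimed for MTSL-BUFIA. One negative example per canonical constraint removes this obstacle, and that number is asymptotically optimal.

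## 1 Introduction

Many linguistic dependencies that span long distances become local when irrelevant material is set aside. Tier-based strictly local (TSL) grammars express this by banning short sequences on a projection of the input (Heinz et al., 2011). They have efficient learners (Jardine and Heinz, 2016; Jardine and McMullin, 2017; Lambert, 2021).

One projection is often too few. In Imdlawn Tashlhiyt, sibilants agree in anteriority and voicing, but voiceless obstruents block only the voicing agreement (McMullin, 2016). These obstruents must be visible to one constraint and invisible to the other. Such patterns motivate MTSL, the intersection closure of TSL.

Most work on learning multiple tiers restricts how the constraints may interact (McMullin et al., 2019; De Santo and Aksënova, 2021; Swanson, 2024). Swanson (2025) removes the restrictions for $k=2$. The main theorem of that paper states that MTSL-BUFIA identifies the canonical grammar of every MTSL-2 language from polynomial data, although its running time is exponential in the alphabet size.

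This paper improves that theorem and corrects its data bound.

1. **Time and width.** Polynomial time suffices for every fixed $k$ (Theorem 1). Take any sample that is representative for any learner of the class. For a grammar with $t$ tiers over $n$ symbols, $2t+1$ further examples suffice if the language has at least $4^n$ members. In models without an end marker, which include Swanson's string model, $O(tn^4)$ further examples suffice for every language.
2. **Data.** No learner of the whole class has polynomial positive samples (Proposition 1). With one negative example per canonical constraint, the data become polynomial in the alphabet size, the canonical grammar size and a length parameter that cannot be removed (Theorem 2).

Section 2 fixes notation, and Section 3 examines MTSL-BUFIA. Section 4 presents the new learner, which Section 5 illustrates. Sections 6 and 7 prove the data and time bounds, and Section 8 concludes.

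## 2 Preliminaries

### 2.1 Strings, Trees and Constraints

The alphabet $\Sigma=\{\sigma_1,\dots,\sigma_n\}$, with $n\ge2$, is part of the learner's input, and $k\ge2$ is a constant. All polynomial bounds are uniform in $\Sigma$. (Over a fixed alphabet the class is finite, so data bounds would be vacuous.)

A *structure* is a string or an ordered labelled tree, possibly empty. Its size $|w|$ is its number of positions. Fix a standard injective binary code for structures, and order them by size and then by code.

**Definition 2.1 (Tier Projection).** A *tier* is a set $T\subseteq\Sigma$. The projection of a string deletes the symbols outside $T$ and encloses the result in $\rtimes$ and $\ltimes$. Its successor relation is written $\lhd$.

The projection of a tree replaces each node outside $T$ by its sequence of children. The resulting roots become children of $\rtimes$, and each resulting leaf immediately dominates $\ltimes$. Its relations are immediate dominance $\lhd$ and immediate left siblinghood $\prec$.

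**Definition 2.2 (Factor).** A string factor is a member of $\{\rtimes,\varepsilon\}\Sigma^*\{\ltimes,\varepsilon\}$ of length between 2 and $k$, viewed as a chain of $\lhd$ edges. A tree factor is a connected graph on between 2 and $k$ nodes, with labels in $\Sigma\cup\{\rtimes,\ltimes\}$ and edges marked $\lhd$ or $\prec$. A factor *occurs* in a projection if it maps into it preserving labels and edges. Write $sym(f)$ for the set of alphabet symbols in $f$.

A *model* specifies strings or trees, the width $k$, and the markers that factors may use. It is *$\ltimes$-free* if factors may not use $\ltimes$. The string model of Swanson (2025) uses neither marker.

**Definition 2.3 (MTSL-$k$).** A *constraint* is a pair $\langle f,T\rangle$ with $sym(f)\subseteq T$. A structure *violates* it if $f$ occurs in its projection to $T$, and *obeys* it otherwise. A set obeys it if all its members do. A *grammar* $G$ is a set of constraints, and the MTSL-$k$ language $L(G)$ consists of the structures obeying all of them.

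### 2.2 Paths

Paths were introduced by Jardine and Heinz (2016). Lambert (2021) uses a version for longer factors, and Swanson (2024) one for trees. The following table lists the pairs that can be related on a tier, together with their *interveners*.

| Relation | Eligible pair $(u,v)$ | Interveners |
|---|---|---|
| string $\lhd$ | $u$ precedes $v$ in $\rtimes w\ltimes$ | positions between them |
| tree $\lhd$ | $u$ is $\rtimes$ or a proper ancestor of the node $v$ | nodes strictly between them |
| tree $\lhd$ | $u$ is a node and $v=\ltimes$ | proper descendants of $u$ |
| tree $\prec$ | $u$ is left of $v$, neither dominating the other | nodes strictly between either one and their lowest common ancestor, and nodes right of $u$ and left of $v$ |

**Definition 2.4 (Path).** Map a factor $f$ into $w$ and its markers, preserving labels and sending each edge to an eligible pair. Let $V$ be the set of labels of all interveners of these pairs. If $V\cap sym(f)=\varnothing$, then $(f,V)$ is a *path* of $w$.

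A structure has $O((|w|+2)^k)$ paths.

**Lemma 1.** *A structure violates $\langle f,T\rangle$ iff it has a path $(f,V)$ with $V\cap T=\varnothing$.*

*Proof.* Two surviving elements are related in a projection iff they are eligible and none of their interveners survives. This is immediate for $\lhd$. For $\prec$, the two nodes acquire the same parent iff no intervener of the first kind survives. They are then adjacent iff none of the second kind survives. Apply this to each edge of $f$. □

In particular, obeying $\langle f,T\rangle$ implies obeying $\langle f,T'\rangle$ for all $T'\supseteq T$. I call this *monotonicity*.

**Definition 2.5 (Canonical Grammar; Swanson, 2025).** The *canonical grammar* of an MTSL-$k$ language $L$ contains $\langle f,T\rangle$ whenever $T$ is minimal such that $L$ obeys $\langle f,T\rangle$. By monotonicity it generates $L$.

### 2.3 Learning

A learner maps finite samples to hypotheses. It *identifies $L$ in the limit* if, along every enumeration of $L$, its output eventually stays at one correct hypothesis (Gold, 1967). Data requirements are measured as in de la Higuera (1997).

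**Definition 2.6 (Representative Sample).** A finite $D_0\subseteq L$ is *representative* for $L$ and a learner if the learner's hypothesis generates $L$ on every finite $D$ with $D_0\subseteq D\subseteq L$. When negative examples are allowed, the same is required of every correctly labelled finite superset.

The size of a sample is the total size of its members.

## 3 Existing Approach: MTSL-BUFIA

### 3.1 What Every Learner Needs

Let $cl(D)$ be the set of structures obeying every constraint that $D$ obeys. It is the least MTSL-$k$ language containing $D$, and it obeys the same constraints as $D$. Call $D$ *generating* for $L$ if $cl(D)=L$. Every language in the class has a finite generating sample: take one witness for each constraint it does not obey.

MTSL-BUFIA computes the canonical grammar of $cl(D)$ by a bottom-up search through the tiers, following Chandlee et al. (2019). It therefore succeeds exactly on generating samples.

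Call a path $(f,V)$ *unattested* for $D$ if $D$ obeys $\langle f,\Sigma-V\rangle$. Equivalently, no member of $D$ has a path $(f,V')$ with $V'\subseteq V$.

**Lemma 2.** *A structure lies outside $cl(D)$ iff one of its paths is unattested for $D$.*

*Proof.* A structure with an unattested path $(f,V)$ violates $\langle f,\Sigma-V\rangle$, which $D$ obeys. Conversely, suppose $D$ obeys $\langle f,T\rangle$ and a structure violates it through $(f,V)$. Then $T\subseteq\Sigma-V$, so the path is unattested by monotonicity. □

The next lemma is the usual tell-tale argument (Angluin, 1980). It holds for any running time and any hypothesis format.

**Lemma 3.** *If a learner has positive representative samples for all MTSL-$k$ languages, then each such sample is generating.*

*Proof.* Let $D$ be representative for $L$, and let $D'$ be representative for $cl(D)$. Since $D\cup D'\subseteq cl(D)\subseteq L$, the hypothesis on $D\cup D'$ generates both languages. □

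### 3.2 The Data Bound

Let $\Sigma=\{a,b,x_1,y_1,\dots,x_m,y_m\}$ with $m\ge2$. A *choice* is a set consisting of exactly one member of each pair $\{x_i,y_i\}$. For a set $W$ of choices, let $L_W$ have the grammar

$$G_W=\{\langle ab,\{a,b,x_i,y_i\}\rangle: i\le m\}\cup\{c_Z:Z\in W\},\qquad c_Z=\langle ab,\{a,b\}\cup Z\rangle .$$

Here $ab$ means $a\lhd b$. Write $aVb$ for the string, or unary tree, listing $a$, then the members of $V$, then $b$.

For strings with $k=2$, the grammar $G_W$ is canonical. Each factor other than $ab$, stripped of markers, belongs to $L_W$. And if $T\supseteq\{a,b\}$ contains no tier of $G_W$, then $a(\Sigma-T)b$ belongs to $L_W$ and violates $\langle ab,T\rangle$.

**Proposition 1.** *Let $1\le s\le2^m$. Suppose a learner has representative samples $S_W$ for the languages $L_W$, with fewer than $s$ negative examples whenever $|W|=s$. Then some $S_{W'}$ with $|W'|=s-1$ has size at least $(2^m-s+1)/s$.*

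*Proof.* Let $|W|=s$, $Z\in W$ and $W'=W-\{Z\}$. If $\bar Z$ is the choice opposite to $Z$, then $a\bar Zb$ shows that $L_W\subsetneq L_{W'}$. So $S_W\cup S_{W'}$ cannot be correctly labelled for both languages, and it contains a member of $L_{W'}-L_W$.

This member is a negative example in $S_W$ or a positive example in $S_{W'}$. It violates $c_Z$ and no other constraint of $G_W$. As $S_W$ has fewer than $s$ negative examples, the second alternative holds for some $Z\in W$. Assign that pair $(W',Z)$ to $W$. The assignment is injective, so some $W'$ is paired with at least

$$\binom{2^m}{s}\Big/\binom{2^m}{s-1}=\frac{2^m-s+1}{s}$$

choices $Z$.

Each position ends at most one path $(ab,V)$. In a positive example $V$ meets every pair, so it is disjoint from at most one choice. Thus $S_{W'}$ has a separate position for each choice paired with $W'$. □

Taking $s=1$, every learner from positive data needs a sample of size $2^m$ for $L_\varnothing$, whose grammar has $m$ constraints on four-symbol tiers. Lemma 2 and Theorem 1 of Swanson (2025) therefore fail as bounds uniform in the alphabet. The proof there assumes that a smallest sample meeting the first two conditions of its Definition 6.2 also meets the third, and $L_\varnothing$ shows otherwise. Identification in the limit is unaffected.

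The appropriate goal for positive data is thus to use little more than a generating sample.

### 3.3 The Time Bound

A faster search alone cannot make MTSL-BUFIA polynomial. A *transversal* of a set family is a set meeting all its members. Kobayashi et al. (2026) prove that, under the Exponential Time Hypothesis (ETH), the minimal transversals of a family cannot be listed in time polynomial in the combined input and output size. Elbassioni et al. (2026) give a quasi-polynomial upper bound for the associated decision problem.

**Proposition 2.** *Consider strings without markers, with $k=2$.*

*(a) A language with a one-tier grammar and total size $O(m)$ can have at least $2^m$ canonical constraints.*

*(b) Under ETH, no learner returns a correct grammar on every generating sample in time polynomial in the sizes of the alphabet, the sample and the canonical grammar.*

*Proof.* (a) Take all substrings of the strings $ax_iy_ib$. This language is defined on the tier $\Sigma$. The minimal tiers banning $ab$ are the sets $\{a,b\}\cup Z$, for all choices $Z$.

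(b) Let $\mathcal V$ be a family of subsets of $\Delta=\Sigma-\{a,b\}$. Let $D$ contain $aVb$ for each $V\in\mathcal V$, and all two-symbol strings except $ab$. The constraints obeyed by $D$ are exactly the $\langle ab,\{a,b\}\cup Z\rangle$ with $Z$ a transversal of $\mathcal V$. If $Z$ is minimal, its constraint is the only one of these that $a(\Delta-Z)b$ violates. So every grammar for $cl(D)$ lists all minimal transversals, and the canonical grammar lists nothing else. □

A polynomial-time learner must therefore be allowed to omit redundant constraints and to use some additional examples. These two allowances turn out to be enough.

## 4 MTSL-TPA

The *tier proposal algorithm* (MTSL-TPA) computes a short list of tiers from the sample and keeps the constraints on them that the sample obeys. On a generating sample, every constraint it keeps is true of the target. Bad proposals are then harmless, and the task is to make enough good ones.

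### 4.1 Shrinking a Tier

Suppose $D$ obeys $\langle f,T\rangle$. The procedure $Shrink(f,T)$ visits the symbols of $T-sym(f)$ in order, deleting each one if $D$ still obeys the resulting constraint. By monotonicity, the result is a canonical constraint of $cl(D)$. This is the reduction step used for monotone formulas by Angluin (1988).

### 4.2 Near Misses

For nonempty $w$, let $pred(w)$ be $w$ without its last position, using preorder for trees. Call $w$ an *extension* of $pred(w)$. A structure $u$ has at most $n(|u|+1)$ extensions.

**Lemma 4.** *In a $\ltimes$-free model, every MTSL-$k$ language contains the empty structure and is closed under $pred$.*

*Proof.* The empty structure has no paths. Every intervener of an eligible pair $(u,v)$ with $v\ne\ltimes$ precedes $v$. So the last position is never an intervener, and every path of $pred(w)$ is a path of $w$. □

A *near miss* is an extension of a grammatical structure that falls outside $cl(D)$. Each of its unattested paths $(f,V)$ proposes the tier $\Sigma-V$. The learner thereby manufactures its own negative evidence. The term is Winston's (1970), and for strings the idea is close to that of minimal forbidden words (Crochemore et al., 1998).

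### 4.3 Tiers Encoded by Examples

Near misses will give a bound in terms of the canonical grammar, which can be exponentially larger than the smallest one. To reach the smallest grammar, I use two tools of Guruswami et al. (2009). Identify tiers with vectors in $\{0,1\}^n$.

**Lemma 5.** *For $j\ge2n$ there are uniformly polynomial-time maps $Ext_j:\{0,1\}^j\times\{0,1\}^{O(\log j)}\to\{0,1\}^n$ with the following property. As the first argument ranges over any set of $4^n$ strings, and the second over all its values, the map takes more than $2^{n-1}$ values.*

*Proof.* Theorem 1.5 of Guruswami et al. (2009) gives explicit extractors for $j$-bit sources of min-entropy $2n$, with seed length $O(\log j)$, output length $n$ and error $1/4$. A distribution within statistical distance $1/4$ of uniform is supported on at least three quarters of the outputs. □

For a set $D$ of structures, take the codes shorter than $j$ and pad them to length $j$ with $10\cdots0$. Let $Ext_j(D)$ be the set of all values of $Ext_j$ on these strings.

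The second tool is the code of Parvaresh and Vardy (2005), which will handle languages with few short members. Let $h$ be the least power of two with $h\ge n$, and put $q=h^3<8n^3$. Fix an irreducible $E\in\mathbb F_q[Y]$ of degree $n$. For a tier $T$ and $1\le r\le n$, define

$$p_T=\sum_{\sigma_i\in T}Y^{i-1},\qquad p_{T,j}=p_T^{\,h^j}\bmod E,$$

$$C_r(T)=\{(p_{T,0}(y),\dots,p_{T,r-1}(y)):y\in\mathbb F_q\}\subseteq\mathbb F_q^r .$$

**Lemma 6.** *Given $S\subseteq\mathbb F_q^r$ with $|S|<h^r$, one can compute, in time polynomial in $n$ and $h^r$, a list $Decode_r(S)$ containing every tier $T$ with $C_r(T)\subseteq S$.*

*Proof* (following Guruswami et al., 2009). Find a nonzero $Q\in\mathbb F_q[Z_0,\dots,Z_{r-1}]$ that vanishes on $S$ and has degree below $h$ in each variable. This is a homogeneous linear system with more unknowns than equations.

Suppose $C_r(T)\subseteq S$. The polynomial $Q(p_{T,0},\dots,p_{T,r-1})$ vanishes on $\mathbb F_q$ and has degree at most $(n-1)(h-1)r<q$, so it is zero. Reducing modulo $E$ shows that $p_T$ is a root, in the field $\mathbb F_q[Y]/(E)$, of

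$$Q^*(Z)=Q(Z,Z^h,\dots,Z^{h^{r-1}}).$$

Distinct monomials of $Q$ give distinct powers of $Z$, so $Q^*$ is nonzero and has degree below $h^r$. Return the tiers whose polynomials are among its roots. In characteristic two, both field construction (Shoup, 1990) and root finding (Berlekamp, 1970) take deterministic polynomial time. □

### 4.4 Algorithm

In line 9, the $i$-th member of $U$ is *named* by the $i$-th vector of $\mathbb F_q^r$ in a fixed order.

**Algorithm 1 (MTSL-TPA)**

```
Data: positive sample D          Result: grammar H

 1  P := ∅
 2  if |D| ≥ 2^n: P := all subsets of Σ
 3  else:
 4     for 2n ≤ j ≤ 1 + (length of the longest code in D):
          add u XOR v to P, for all u, v in Ext_j(D)
 5     if the model is ⋉-free:
 6        r := least positive integer with h^r > |D|
 7        U := the first q^r members of cl(D), or all if there are fewer
 8        for each extension w of a member of D ∪ U:
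             add Σ − V to P, for each unattested path (f, V) of w
 9        add Decode_r(names of the members of D ∩ U) to P
10  return { Shrink(f, T) : T ∈ P, sym(f) ⊆ T, D obeys ⟨f, T⟩ }
```

Lines 8 and 9 complement each other. Adding examples to a sample makes encoded tiers harder to recover, but it also gives the learner time to list more of the language. Either that list reveals enough near misses, or it is long enough for decoding to work.

## 5 Example

Use the alphabet of Section 3.2, with strings, no markers and $k=2$. Let the target require both an $x$ and a $y$ between any $a$ and a later $b$:

$$G=\{\langle ab,\{a,b,x_1,\dots,x_m\}\rangle,\ \langle ab,\{a,b,y_1,\dots,y_m\}\rangle\}.$$

A generating sample consists of the strings $ax_iy_jb$ and all two-symbol strings except $ab$. On this sample MTSL-BUFIA visits every tier for $ab$ that omits some $x$ and some $y$. There are $(2^m-1)^2$ of them.

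MTSL-TPA extends the example $ax_1$ to the near miss $ax_1b$. The path $(ab,\{x_1\})$ is unattested, so the tier $\Sigma-\{x_1\}$ is proposed. Shrinking deletes the other $x_i$. It retains every $y_j$, because $ax_1y_jb$ is in the sample. This yields the second constraint of $G$, and the near miss $ay_1b$ yields the first. Every other proposal either fails the test in line 10 or shrinks to one of these two constraints.

## 6 Exact Identification in the Limit

### 6.1 Positive Data

The sizes of the additional examples must be bounded along with their number. Otherwise one very long example could buy the learner exponential time.

**Definition 6.1 (Length Parameters).** Let $\rho(L)$ be the least $\ell$ such that $L$ has at least $4^n$ members of size at most $\ell$, if there is such an $\ell$. Let $\lambda(L)$ be the least $\ell$ such that every other language in the class differs from $L$ on a structure of size at most $\ell$.

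Any freely repeatable choice makes $\rho$ small. If $L\supseteq x\{u,v\}^*y$ for distinct strings $u,v$ of equal length, then $\rho(L)\le|xy|+2n|u|$. The parameter $\lambda$ is always finite, since there are finitely many grammars over $\Sigma$.

**Lemma 7.** *In a $\ltimes$-free string model, if $L$ has a deterministic automaton with $M$ states, then $\lambda(L)\le(kn+1)M$.*

*Proof.* Let $L'\ne L$ be in the class. Suppose first that a member of $L$ violates a constraint of $L'$. Mark the positions of one violation, and cut automaton loops out of each unmarked stretch. The result is in $L-L'$ and has length at most $(k+1)M$.

Otherwise $L\subsetneq L'$. By Lemma 4, a shortest member of $L'-L$ has the form $u\sigma$ with $u\in L$. Mark the last $k$ occurrences of each symbol in $u$, or all of them if there are fewer. Cutting loops as before gives $u'\in L$ with $u'\sigma\notin L$ and $|u'\sigma|\le(kn+1)M$. On every tier, $u$ and $u'$ have the same last $k$ symbols or the same projection. Since $u'$ and $u\sigma$ are in $L'$, so is $u'\sigma$. □

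An automaton need only remember $k-1$ symbols per tier. In these models, $\lambda$ is therefore polynomial in $n$ for any fixed number of tiers.

For the next four lemmas, fix an MTSL-$k$ language $L$ and any grammar $G$ for it. Let $t$ be the number of distinct tiers in $G$, and let $g$ be the number of canonical constraints of $L$. Call $X\subseteq L$ a *supplement* if MTSL-TPA returns a grammar for $L$ on every generating sample that contains $X$.

**Lemma 8.** *On a generating sample $D$, the output $H$ is a subset of the canonical grammar, so $L\subseteq L(H)$. Moreover, $L(H)$ obeys every constraint that $L$ obeys on a proposed tier. If $|D|\ge2^n$, then $H$ is the canonical grammar.*

*Proof.* The sets $D$ and $L$ obey the same constraints. Line 10 replaces each such constraint on a proposed tier by a canonical one that implies it. A canonical constraint is unchanged by shrinking, so proposing all tiers yields all of them. □

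The following proofs may therefore assume $|D|<2^n$.

**Lemma 9.** *If $L$ has at least $4^n$ members, it has a supplement of at most $2t+1$ examples, each of size at most $\rho(L)$.*

*Proof.* Let $A$ consist of the first $4^n$ members of $L$. Put into $X$ a member of $A$ with the longest code, and let $j-1$ be the length of that code. Then $j\ge2n$, and $B=Ext_j(A)$ contains more than half of $\{0,1\}^n$.

For each tier $T$ of $G$, the sets $B$ and $B\oplus T$ must intersect. Hence $T=u\oplus v$ for some $u,v\in B$. Put into $X$ one member of $A$ producing $u$ and one producing $v$. On any sample containing $X$, line 4 proposes every tier of $G$, and Lemma 8 applies. □

**Lemma 10.** *In a $\ltimes$-free model, $L$ has a supplement of at most $g$ examples, each of size below $\lambda(L)$.*

*Proof.* Start with an empty grammar $H_0$. While $L(H_0)\ne L$, take the least $w\in L(H_0)-L$. Then $|w|\le\lambda(L)$, and $pred(w)\in L$ by Lemma 4 and minimality. Put $pred(w)$ into $X$.

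By Lemma 2, $w$ has a path $(f,V)$ that is unattested for $L$. Add $Shrink(f,\Sigma-V)$ to $H_0$, making the tests against $L$. This constraint is canonical, and it is new because $w$ violates it. So the process stops within $g$ steps.

On a generating sample containing $X$, line 8 proposes each of these tiers $\Sigma-V$, and all tests have the same outcomes. Thus $H\supseteq H_0$, and $L(H)=L$ by Lemma 8. □

**Lemma 11.** *In a $\ltimes$-free model, $L$ has a supplement of at most $8tn^4$ examples, each of size below $\lambda(L)$.*

*Proof.* For $1\le r\le n$, let $U_r$ consist of the first $q^r$ members of $L$, or all of them if there are fewer. Call $r$ *complete* if $U_r$ contains every member of $L$ of size below $\lambda(L)$. If $r$ is incomplete, then $U_r$ has exactly $q^r$ members, all of size below $\lambda(L)$.

For every incomplete $r$ and every tier $T$ of $G$, put into $X$ the members of $U_r$ named by $C_r(T)$. Then $|X|\le ntq\le8tn^4$.

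Let $D\supseteq X$ be generating. Since $h^n\ge2^n>|D|$, line 6 chooses some $r\le n$, and line 7 computes $U=U_r$.

If $r$ is incomplete, then Lemma 6 applies, because $|D\cap U|<h^r$. Line 9 proposes every tier of $G$, and Lemma 8 gives $L(H)=L$.

If $r$ is complete, suppose $L(H)\ne L$ and take the least $w\in L(H)-L$. As in Lemma 10, $pred(w)$ belongs to $L$ and has size below $\lambda(L)$. It therefore lies in $U$. By Lemma 2, $w$ has an unattested path $(f,V)$, and line 8 proposes $\Sigma-V$. By Lemma 8, $L(H)$ obeys $\langle f,\Sigma-V\rangle$. But $w$ violates this constraint, a contradiction. □

**Theorem 1.** *Fix $k\ge2$. Over strings or trees, MTSL-TPA is deterministic and runs in time polynomial in $n$ and the sample size. Let $L$ be an MTSL-$k$ language with $g$ canonical constraints and with some grammar on $t$ tiers. Let $D_0$ be any generating sample for $L$, and so in particular any positive sample that is representative for any learner of the class.*

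*(a) If $L$ has at least $4^n$ members, then $D_0$ becomes representative for MTSL-TPA after adding at most $2t+1$ positive examples, each of size at most $\rho(L)$.*

*(b) If the model is $\ltimes$-free, then $D_0$ becomes representative after adding at most $\min(g,8tn^4)$ positive examples, each of size below $\lambda(L)$.*

*In both cases MTSL-TPA identifies $L$ in the limit. The limit is a subset of the canonical grammar, and is the whole canonical grammar if $L$ has at least $2^n$ members.*

*Proof.* Supersets of $D_0$ within $L$ are generating, so the data bounds follow from Lemmas 3 and 9–11. Section 7 proves the time bound. If $L$ has at least $2^n$ members, the samples along any enumeration are eventually generating and contain at least $2^n$ examples, so Lemma 8 applies. Otherwise the model is $\ltimes$-free, and the sample eventually equals $L$ and stops changing. □

When $\rho(L)=O(n)$, the additional data have total size $O(tn)$. This is within a polynomial of the best possible for each such language. Any polynomial-time learner must both receive a generating sample and have time to print a grammar.

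Some exception for small languages with an end marker is unavoidable.

**Proposition 3.** *For strings with both markers and $k=2$, there are finite MTSL-2 languages with alphabet size and total size $O(m^3)$ whose grammars all have at least $2^m$ constraints. Hence no polynomial-time learner returns grammars for all of them from positive samples.*

*Proof.* For a choice $Z=\{z_1,\dots,z_m\}$ with $z_i\in\{x_i,y_i\}$, put

$$w_Z=A\,z_1s_1z_2s_2\cdots s_{m-1}z_m\,B .$$

Consider the nonempty subsequences $v$ of these strings that have length at most 3 and no two adjacent symbols from $\{x_1,y_1,\dots,x_m,y_m\}$. Give each a new symbol $e_v$. Let $D$ contain all strings $ve_v$ and $e_vv$, and the strings $u_i=x_iBAy_i$. Put $L=cl(D)$.

No member of $L$ repeats a symbol, since no member of $D$ does. Likewise, a member containing $e_v$ contains otherwise only symbols of $v$.

Now let $w\in L$ contain no $e_v$. Its path for $\rtimes\ltimes$ is attested, so it contains all symbols of some $u_i$. The attested paths for $x_iy_i$ and $x_iA$ force the order $x_i,B,A,y_i$. Any $s_j$ in $w$ would then precede $A$ or follow $B$, which never happens in $D$. Any other $x_j$ or $y_j$ would need some $s_l$ between itself and $x_i$. Hence $w=u_i$, and $L$ has total size $O(m^3)$.

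Every path of $w_Z$ is attested except the one for $\rtimes\ltimes$. A grammar for $L$ must therefore exclude $w_Z$ by a constraint $\langle\rtimes\ltimes,T\rangle$ whose tier avoids its symbols. If one such tier served two choices, it would avoid $A$, $B$ and some pair $x_i,y_i$. It would then exclude $u_i$. So each of the $2^m$ choices needs its own constraint. □

### 6.2 Negative Examples

Proposition 1 concerns the generating sample itself. A few negative examples make that sample unnecessary, in every model. The following learner combines shrinking with the replay of a fixed run on a sample, a technique of Goldman and Mathias (1996). Fix an order on paths.

**Algorithm 2**

```
Data: positive examples D, negative examples N

1  H := ∅
2  while some member of N obeys H:
3     w := the least such member
4     (f, V) := the first path of w that is unattested for D
5     add Shrink(f, Σ − V) to H
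6  return H
```

On correctly labelled data, $cl(D)\subseteq L$, so line 4 succeeds by Lemma 2.

**Theorem 2.** *Algorithm 2 runs in polynomial time. Every MTSL-$k$ language $L$ with $g$ canonical constraints has a representative sample with at most $g$ negative examples and $O(g(n+(\lambda(L)+2)^k))$ positive examples, all of size at most $\lambda(L)$. All correctly labelled supersets of this sample yield the same subset of the canonical grammar.*

*For strings without markers and $k=2$, at most $\sum(2+|T|)$ positive examples suffice, where the sum ranges over the canonical constraints $\langle f,T\rangle$.*

*Proof.* Consider the run in which $D=L$ and $N$ is the complement of $L$. Each pass adds a new canonical constraint, so the run ends within $g$ passes with $L(H)=L$. Put each selected $w$ into the sample. It has size at most $\lambda(L)$.

Lines 4 and 5 only test whether $D$ obeys particular constraints, and they make $O(n+(|w|+2)^k)$ tests per pass. Whenever a test of a constraint $c$ fails, add the least member of $L$ violating $c$. It has size at most $\lambda(L)$, because $L\cap L(\{c\})$ is another language in the class.

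By induction on the passes, any correctly labelled superset produces the same selections and the same test outcomes. It therefore produces the same grammar.

Without markers, string languages in the class are closed under substrings. By minimality, deleting either end of a selected $w$ gives a member of $L$. For $k=2$, these two members attest every path of $w$ except the one joining its ends, so they settle line 4. Shrinking fails at most once per retained symbol. This gives the last bound. Section 7 proves the time bound. □

The last sum is exactly the grammar size of Swanson (2025). In that paper's string model, the linear number of examples it aims for is thus attained once negative examples are admitted.

The number of negative examples is asymptotically optimal, already for strings with $k=2$. Take $s=m^2$ in Proposition 1, so that $g=m^2+m$. Every learner then needs either $g-O(\sqrt g)$ negative examples or exponential data. Long examples are not the cause, since $\lambda(L_W)\le n$. Indeed, a language agreeing with $L_W$ up to length 2 obeys constraints only on $ab$, and the strings $aVb$ determine those.

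Nor can $\lambda$ be dropped from Theorem 2. Ban $\sigma_j\sigma_l$ on $\{\sigma_i,\dots,\sigma_n\}$ whenever $j,l>i$. A member with $p$ symbols of index above $i$ has at least $2p-1$ of index at least $i$. So a member with two copies of $\sigma_n$ is longer than $2^{n-1}$. Such a member exists: start from $\sigma_n\sigma_n$ and insert $\sigma_i$ between all adjacent symbols, for $i=n-1,\dots,1$. Adding $\langle\sigma_n\sigma_n,\{\sigma_n\}\rangle$ thus changes the language only on exponentially long strings. Any learner needs such a string for at least one of the two languages.

## 7 Time Complexity

Let $R$ be $n$ plus the number and total size of the examples. The sample has $O(R^k)$ paths, computable in polynomial time. By Lemma 1, one scan of them decides whether the sample obeys a constraint. Shrinking takes at most $n$ scans, and Lemma 2 decides membership in $cl(D)$ in polynomial time. Each pass of Algorithm 2 excludes a further negative example, so that algorithm is polynomial.

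For MTSL-TPA, consider the lines in turn.

- Line 2 runs only when $2^n\le R$.
- Line 4 ranges over polynomially many lengths, examples and seeds.
- In line 6, $h^r\le hR$, so $K=q^r\le(2nR)^3$.
- Line 7 builds $cl(D)$ one size at a time. By Lemma 4, each level consists of the extensions of the previous level that pass the membership test. The construction stops at an empty level or once $K$ members have been found. It extends fewer than $K$ structures, each of size below $K$.
- Line 8 examines polynomially many structures of polynomial size.
- Line 9 is polynomial by Lemma 6.
- Line 10 tests $O(n^k)$ factors on each of polynomially many tiers.

These bounds hold on every sample, whether or not it is representative.

## 8 Conclusion

Unrestricted tiers do not require exponential learning time. For every fixed $k$, MTSL-TPA learns ordinary MTSL grammars in polynomial time, apart from the small languages with end markers discussed above. It uses only a small supplement to the positive data that any learner must see. Those unavoidable data can be exponential, and one negative example per canonical constraint removes the need for them.

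Two limitations remain. I have not shown that the dependence on $\lambda$ in Theorem 1(b) is necessary. Also, the bounds in terms of the number of tiers treat examples as codewords, which is permitted by the learning paradigm but is no account of acquisition. Lemma 10 needs only near misses, and whether natural corpora supply enough of these is a question for empirical work.
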